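# Switching Speed and Capture Risk in Occasionally Observed Piecewise-deterministic Markov Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Occasionally observed piecewise-deterministic Markov processes can model an evader who moves under surveillance patterns driven by a hidden Markov chain. We ask how the best chance of escape changes when all switching rates are multiplied by $c$. Let $R(c)$ be minus the logarithm of that chance, for an evader who starts from the stationary belief and receives no mode observations. If the chain is reversible, we prove that $cR(c)$ is a concave function of $c^2$, for any domain and any number of modes. Conversely, every nonnegative function with this property is a pointwise limit of constant multiples of such curves, in problems with a deadline. Doubling reversible rates multiplies $R$ by a factor between $1/2$ and $2$, or between $1/\sqrt2$ and $2$ if there is no deadline. These bounds are best possible. Over all irreducible chains with $M$ modes, with deadlines allowed and $c>1$ fixed, the supremum of $R(c)/R(1)$ is asymptotic to $2\pi^{-2}(c-1-\log c)M^2$, and that of $R(1)/R(c)$ has order $M^2$. Rotating surveillance attains both growth rates. With $L$ on-demand observations, the risk stays within $L\log M$ of a curve obeying the same bounds.

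## 1 Introduction

Piecewise-deterministic Markov processes (PDMPs) [3] are a standard model for path planning in an environment that changes abruptly among finitely many *modes* [16]. Gee and Vladimirsky [6] introduced a version in which the planner does not see these changes and learns the mode only occasionally. In their main application, each mode is a surveillance pattern, and an evader minimizes the expected cumulative exposure. One of their experiments compares the rate matrices $\Lambda$ and $2\Lambda$ in a maze, where faster switching makes each observation useful for a shorter time.

This comparison suggests a question for whoever runs the surveillance: *how does the switching speed affect the chance of catching the evader?* Expected exposure does not answer it. For an evader who starts from the stationary belief and makes no observations, that expectation does not depend on the speed at all. The capture probability does, and it can move either way. Slow switching may leave one corridor unwatched for a whole trip. But an evader who must cross two barriers, guarded in opposite modes, needs a switch to occur between them.

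The purpose of this paper is to determine how large these effects can be. Capture is a random termination whose rate depends on both position and mode, a case for which the reduced dynamic programming of [6, §3.5] is unavailable. We therefore compare optimal values without computing them. Write $e^{-R(c)}$ for the best escape probability of the evader just described when the rates are $c\Lambda$.

For reversible $\Lambda$, we show that $cR(c)$ is concave in $c^2$. When deadlines are allowed, this is the only restriction on the shape of $R$, up to scaling and pointwise limits. For general $\Lambda$, no bound is uniform in the number of modes $M$. A fixed change of speed can multiply or divide $R$ by a factor of order $M^2$, and no more. We find the sharp leading constant for the factor by which a speed-up can raise $R$. Both cases occur in [6]: its ten-mode maze is reversible, while its rotating surveillance belongs to the family that turns out to be extremal.

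Section 2 describes the model and earlier work. Section 3 proves the bounds and extends them to on-demand observations. Section 4 constructs the extremal examples, and Section 5 discusses limitations.

## 2 Background

### 2.1 Capture Risk

Let $\mu(t)\in\{1,\dots,M\}$ be the hidden mode, with $M\ge2$. In mode $i$, an evader at $\mathbf x$ is captured at rate $K_i(\mathbf x)$.

**Assumption 1.**

1. The rate matrix $\Lambda=(\lambda_{ij})$ is constant and irreducible. At *speed* $c>0$, the chain $\mu$ has rate matrix $c\Lambda$ and starts from the stationary distribution $\mathbf q$.
2. Each $K_i$ is bounded, continuous and nonnegative on the closure of a domain $\Omega$.
3. Admissible paths start at a given point, stay in $\bar\Omega$, obey a speed limit $|\mathbf y'|\le f(\mathbf y)$, and end in a target set at a finite time $T$. In a problem *with a deadline*, $T$ may not exceed a given number. At least one path is admissible.

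A path matters only through its *schedule* $k_i(t)=K_i(\mathbf y(t))$. We use this word for any bounded measurable $k:[0,T]\to[0,\infty)^M$. The *risk* of a schedule and the *risk curve* of a problem are

$$R(c,k)=-\log\mathbb E\exp\Big(-\int_0^Tk_{\mu(t)}(t)\,dt\Big),\qquad R(c)=\inf_{\mathbf y}R(c,k).$$

By a change of time, following a path $\tau$ times more slowly replaces $R(c,k)$ by $R(\tau c,\tau k)$.

The stationary flux $\phi_{ij}=q_i\lambda_{ij}$, $i\ne j$, is balanced: $\sum_j\phi_{ij}=\sum_j\phi_{ji}$. It is therefore a nonnegative combination of unit flows around simple directed cycles. The *cycle length* of $\Lambda$ is the least $n$ for which cycles with at most $n$ modes suffice. Thus $2\le n\le M$, and $n=2$ exactly when $\Lambda$ is *reversible*, meaning $\phi_{ij}=\phi_{ji}$.

Our description of risk curves uses the cone

$$\mathcal C=\{r:(0,\infty)\to[0,\infty)\ \mid\ c\,r(c)\text{ is a concave function of }c^2\}.$$

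It is closed under nonnegative combinations, infima and finite pointwise limits. A nonnegative concave function $G$ on $(0,\infty)$ is nondecreasing, and $G(z)/z$ is nonincreasing. Hence, for $r\in\mathcal C$,

$$c\,r(c)\text{ is nondecreasing},\qquad r(c)/c\text{ is nonincreasing}.\tag{1}$$

### 2.2 Changing the Speed of a Markov Chain

The same functional describes a population migrating among habitats with different death rates. For constant $k$, Karlin's theorem [8] says that the long-run decay rate is nondecreasing in $c$. This fails for periodic $k$ [7, 9], so the mere possibility that faster switching helps is known. For symmetric $\Lambda$ and periodic $k$, Liu, Lou and Song [10] proved that the decay rate is monotone in the frequency of $k$. This implies a long-run version of the bound $R(c)\le cR(1)$ for $c\ge1$. Sağlam [15] proved a discrete-time analogue with weights at the initial and final times, together with a weakened form of log-convexity.

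Theorem 1 below treats arbitrary schedules on finite horizons. It bounds the change in both directions and identifies the second-order law behind the two bounds.

Our main tool is the relative-entropy formula for a Feynman–Kac functional. For reversible chains, its splitting into a Dirichlet form and a hyperbolic-cosine term appears in the work of Mielke, Peletier and Renger [12]. For reversible diffusions with prescribed endpoint distributions, the analogous splitting has terms proportional to $c$ and $1/c$ [1]. Conforti and Tamanini [2] used it to study the entropic cost as a function of time, and this is the closest precedent for our concavity argument.

Bounded cycle lengths are an established substitute for reversibility; see Mathieu [11]. Our sharp constant comes from a discrete counterpart of an inequality of Exner, Harrell and Loss [5]. Its proof borrows the magnetic interpretation in [4].

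## 3 Bounds on Risk Curves

### 3.1 A Variational Formula

Write $\langle a,b\rangle=\sum_iq_ia_ib_i$, and apply functions to vectors entrywise. It is convenient to allow positive endpoint weights $u,w$ with $\langle u,u\rangle=\langle w,w\rangle=1$, and to set

$$R(c,k)=-\log Z,\qquad Z=\mathbb E\Big[u_{\mu(0)}\,e^{-\int_0^Tk_{\mu(t)}(t)dt}\,w_{\mu(T)}\Big].$$

Capture risk is the case $u=w=\mathbf 1$. Define

$$\mathcal E(g)=\tfrac12\sum_{i\ne j}\phi_{ij}(g_i-g_j)^2,$$

$$\mathcal H(g,\xi)=\sum_{i\ne j}\phi_{ij}\big(g_ig_je^{\xi_j-\xi_i}-g_i^2\big)=\sum_{i\ne j}\phi_{ij}g_ig_j\big(e^{\xi_j-\xi_i}-1\big)-\mathcal E(g).$$

The second expression for $\mathcal H$ uses the balance of $\phi$.

Let $g(t)$ range over positive Lipschitz functions with $\langle g,g\rangle=1$, and let $\xi(t)$ range over bounded measurable functions. Put

$$\mathcal A_{c,k}(g,\xi)=E(g)+\int_0^T\Big[\langle k,g^2\rangle+\langle\xi,(g^2)'\rangle-c\,\mathcal H(g,\xi)\Big]dt,$$

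where

$$E(g)=\Big\langle g(0)^2,\log\frac{g(0)}u\Big\rangle+\Big\langle g(T)^2,\log\frac{g(T)}w\Big\rangle .$$

Each term of $E$ is half of a relative entropy, so $E\ge0$.

**Lemma 1.** *We have $R(c,k)=\min_g\sup_\xi\mathcal A_{c,k}(g,\xi)$. The minimum and its inner supremum are attained at a pair $(g,\xi)$ that satisfies, for almost every $t$ and all $\eta\in\mathbb R^M$,*

$$\langle\eta,(g^2)'\rangle=c\sum_{i\ne j}\phi_{ij}g_ig_je^{\xi_j-\xi_i}(\eta_j-\eta_i).\tag{2}$$

*Proof.* Let $U,W>0$ solve the forward and backward equations

$$q_iU_i'=c\sum_j\phi_{ji}(U_j-U_i)-q_ik_iU_i,\qquad q_iW_i'=q_ik_iW_i-c\sum_j\phi_{ij}(W_j-W_i),$$

with $U(0)=u$ and $W(T)=w$. Then $\langle U,W\rangle=Z$ at all times.

Given any $g$, choose $\xi=\log(W/g)$. The backward equation and the identity $\langle g,g'\rangle=0$ give

$$\langle k,g^2\rangle-c\mathcal H(g,\xi)=\langle g^2,(\log W)'\rangle=\langle g^2,\xi'\rangle .$$

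The integrand of $\mathcal A$ is thus the derivative of $\langle g^2,\xi\rangle$. By Jensen's inequality,

$$\mathcal A_{c,k}(g,\xi)=\Big\langle g(0)^2,\log\frac{g(0)^2}{uW(0)}\Big\rangle\ge-\log Z .$$

Equality holds for $g=\sqrt{UW/Z}$. For this choice, $g_ig_je^{\xi_j-\xi_i}=U_iW_j/Z$ and

$$q_i(U_iW_i)'=c\sum_j(\phi_{ji}U_jW_i-\phi_{ij}U_iW_j),$$

which is (2). The integrand is concave in $\xi$, and (2) says that its gradient vanishes. Hence this $\xi$ is a maximizer. ∎

### 3.2 Reversible Switching, No Observations

**Theorem 1.** *Suppose Assumption 1 holds and $\Lambda$ is reversible. Then $R(\cdot,k)\in\mathcal C$ for every schedule $k$, and $R\in\mathcal C$. In particular, for $c\ge1$,*

$$R(1)/c\le R(c)\le c\,R(1).$$

*Proof.* Fix a speed $c_0$, and let $(g,\xi)$ be the pair from Lemma 1 for $(c_0,k)$. Set

$$a_{ij}=\phi_{ij}g_ig_j=a_{ji},\qquad s_{ij}=c_0\sinh(\xi_j-\xi_i).$$

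Take any $\eta$ and write $z_{ij}=\eta_j-\eta_i$. Pairing $(i,j)$ with $(j,i)$ in (2) and in $\mathcal H$ gives

$$\langle\eta,(g^2)'\rangle-c\mathcal H(g,\eta)=c\,\mathcal E(g)+\sum_{i\ne j}a_{ij}\big[s_{ij}z_{ij}-c(\cosh z_{ij}-1)\big].$$

Each bracket is at most $\Psi(c,s_{ij})$, where

$$\Psi(c,s)=\max_z\,[sz-c(\cosh z-1)]=\int_0^{|s|}\frac{|s|-v}{\sqrt{c^2+v^2}}\,dv .$$

The integral formula follows from $\Psi(c,0)=0$ and $\partial_s\Psi=\operatorname{arsinh}(s/c)$. All brackets attain their maxima when $c=c_0$ and $\eta=\xi$.

Now define

$$X=\int_0^T\langle k,g^2\rangle\,dt,\qquad r(c)=E(g)+\int_0^T\Big[c\,\mathcal E(g)+\sum_{i\ne j}a_{ij}\Psi(c,s_{ij})\Big]dt .$$

Using the same $g$ as a competitor in Lemma 1, we obtain

$$R(c,\sigma k)\le\sigma X+r(c)\quad\text{for all }c,\sigma>0,\qquad\text{with equality at }(c,\sigma)=(c_0,1).\tag{3}$$

The functions $1$, $c$ and $(c^2+v^2)^{-1/2}$ belong to $\mathcal C$, because $\sqrt z$, $z$ and $\sqrt{z/(z+v^2)}$ are concave. Hence $r\in\mathcal C$ and $X+r\in\mathcal C$.

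Since $c_0$ was arbitrary, (3) expresses $R(\cdot,k)$ as an infimum of members of $\mathcal C$. A further infimum over paths gives $R\in\mathcal C$. The two bounds follow from (1). ∎

**Remark 1.** The proof also allows a different factor on each edge. Suppose $\lambda'_{ij}=c_{ij}\lambda_{ij}$ with $c_{ij}=c_{ji}\in[1/c,c]$. Each edge contributes a member of $\mathcal C$ evaluated at $c_{ij}$, so the risk of any path changes by a factor of at most $c$. A path optimized for $\Lambda$ therefore has risk within a factor $c^2$ of the optimum for $\Lambda'$.

**Remark 2.** Applying (3) to the schedule $c_0k$, with $\sigma=c/c_0$, shows that $c\mapsto R(c,ck)$ also lies in $\mathcal C$. Let $S$ be a symmetric substochastic matrix, and let $u,w$ be nonnegative Euclidean unit vectors. Write $S-I=\Lambda-\operatorname{diag}(k)$, and use the weights $\sqrt M u$ and $\sqrt M w$. Approximating by positive data, we find that

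$$\rho(t)=-\log u^\top e^{t(S-I)}w$$

lies in $\mathcal C$ whenever it is finite. Thus $t^2\rho''+t\rho'\le\rho$, and (1) then gives $t^2\rho''\le2\rho$. The last inequality is the continuous-time near log-convexity conjectured in [15]. We make no claim of priority for this special case.

### 3.3 Indefinite Horizon

Without a deadline, the evader can answer slower switching by moving more slowly. This halves one of the exponents.

**Theorem 2.** *Suppose Assumption 1 holds, $\Lambda$ is reversible, and there is no deadline. Then for $c\ge1$,*

$$R(1)/\sqrt c\le R(c)\le c\,R(1).$$

*Proof.* Take an admissible path with schedule $k$, and apply (3) with $c_0=c$. The same path slowed by the factor $\sqrt c$ is admissible. By (1),

$$R(1)\le R(\sqrt c,\sqrt c\,k)\le\sqrt c\,X+r(\sqrt c)\le\sqrt c\,\big(X+r(c)\big)=\sqrt c\,R(c,k).$$

Now take the infimum over paths. The upper bound is part of Theorem 1. ∎

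The matrix of the maze in [6, §5.3] is reversible. If $P$ is the best escape probability there without observations, then its value under doubled rates lies in $[P^2,P^{1/\sqrt2}]$.

The effect of slowing down also characterizes reversibility.

**Proposition 1.** *Fix $c>1$. An irreducible $\Lambda$ is reversible if and only if $R(c,ck)\le cR(1,k)$ for every schedule $k$; that is, moving $c$ times more slowly never multiplies the capture risk by more than $c$.*

*Proof.* If $\Lambda$ is reversible, use (3) with $c_0=1$ and $\sigma=c$, and then (1).

For the converse, adding a constant to $k$ changes both sides equally, so the inequality extends to signed $k$. Extend $\langle\cdot,\cdot\rangle$ to a Hermitian product, and work on the space of complex vectors $v$ with $\langle\mathbf 1,v\rangle=0$. For $\omega\ne0$, let

$$Y=\int_0^T\operatorname{Re}\big(v_{\mu(t)}e^{\mathrm i\omega t}\big)\,dt .$$

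Apply the inequality to $\varepsilon$ times this integrand and expand to second order in $\varepsilon$. This gives $c\operatorname{Var}_cY\ge\operatorname{Var}_1Y$, where the subscript is the speed. Integrating the stationary covariance, we have

$$\lim_{T\to\infty}\frac{c\operatorname{Var}_cY}{T}=s(\omega/c),\qquad s(\omega)=\operatorname{Re}\langle v,(-\mathrm i\omega-\Lambda)^{-1}v\rangle .$$

Thus $s(\omega/c)\ge s(\omega)$. Iterating shows that $s$ is maximal at $0$.

The condition $s'(0)=0$ says that $\langle v,\Lambda^{-2}v\rangle$ is real. This holds for every $v$, so $\Lambda^2$ is self-adjoint. If $S$ and $A$ are the self-adjoint and skew-adjoint parts of $\Lambda$, it follows that $SA+AS=0$. Irreducibility makes $S$ negative definite. In an eigenbasis of $S$, the equation forces $A=0$. ∎

### 3.4 General Switching

For $c>0$, let $h(c)=c-1-\log c$. For $c>1$ and $n\ge2$, define

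$$\kappa_+=c+\frac n\pi\log c+\frac{2n^2}{\pi^2}h(c),\qquad \kappa_-=c(n+1)+\frac{4n^2}{\pi^2}\frac{(c-1)^2}{c}.$$

Since $\mathcal H$ is linear in the flux, it can be estimated one cycle at a time. The following inequalities are proved in the Appendix.

**Lemma 2.** *Let $g_1,\dots,g_\ell>0$ be indexed cyclically, with $2\le\ell\le n$. Put $a_i=g_ig_{i+1}$ and $D=\frac12\sum_i(g_i-g_{i+1})^2$. Let $m$ be the harmonic mean of the $a_i$.*

*(a) We have $\big(1-\cos\frac\pi\ell\big)\big(\sum_ig_i^2-\ell m\big)\le D$.*

*(b) If $(b,\kappa)$ is $(c,\kappa_+)$ or $(1/c,\kappa_-)$, and $\sum_ix_i=0$, then*

$$\sum_ia_i\big[\kappa(e^{x_i/\kappa}-1)-b(e^{x_i}-1)\big]\le(\kappa-b)D .$$

**Theorem 3.** *Suppose Assumption 1 holds and $\Lambda$ has cycle length at most $n$; in particular, one may take $n=M$. Then for $c>1$,*

$$R(1)/\kappa_-\le R(c)\le\kappa_+R(1).$$

*The same bounds hold for each schedule.*

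*Proof.* Apply Lemma 2(b) to each cycle in a decomposition of $\phi$, with $x_i=\kappa(\xi_{i+1}-\xi_i)$. Summing with the weights of the cycles gives

$$\kappa\,\mathcal H(g,\xi)\le b\,\mathcal H(g,\kappa\xi).$$

Since $\kappa\ge1$ and both $E$ and $k$ are nonnegative, it follows that $\mathcal A_{b,k}(g,\kappa\xi)\le\kappa\mathcal A_{1,k}(g,\xi)$. Lemma 1 yields $R(b,k)\le\kappa R(1,k)$.

The case $b=c$ is the upper bound. The case $b=1/c$, applied to the matrix $c\Lambda$, is the lower bound. Both pass to the infimum over paths. ∎

The same lemma limits what an evader can gain by moving in step with the surveillance. For a vector $k\ge0$, let $-\Theta(k)$ be the Perron eigenvalue of $\Lambda-\operatorname{diag}(k)$. Then $\Theta(K(\mathbf x))$ is the long-run capture rate of an evader who stays at $\mathbf x$.

**Proposition 2.** *Under the assumptions of Theorem 3, every schedule satisfies*

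$$R(1,k)\ge\Big(1-\cos\frac\pi n\Big)\int_0^T\Theta(k(t))\,dt .$$

*Proof.* Taking the optimal $g$ and $\xi=0$ in Lemma 1 gives

$$R(1,k)\ge\int_0^T\big[\langle k,g^2\rangle+\mathcal E(g)\big]dt .$$

At a fixed time, let $v>0$ be the right Perron vector. Averaging its eigenvalue equation gives

$$\Theta(k)=\langle k,g^2\rangle+\sum_{i\ne j}\phi_{ij}g_i^2(1-v_j/v_i).$$

On a cycle, the numbers $g_i^2v_{i+1}/v_i$ have the same geometric mean as the $a_i$. Their sum is therefore at least $\ell m$. Lemma 2(a) now gives

$$\Theta(k)\le\langle k,g^2\rangle+\frac{\mathcal E(g)}{1-\cos(\pi/n)},$$

and the claim follows. ∎

For $n=2$, no path has a lower long-run capture rate than the best hiding place. This is a known form of the "Pascal principle" [13, 14]. For the four-mode rotation in [6, §5.1], moving without observations can reduce that rate by a factor of at most $2+\sqrt2$.

### 3.5 Bounded Number of On-demand Observations

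A *checkpoint* is a requirement that $\mu(t)\in A$ throughout a closed interval $I\subset[0,T]$, which may be a single instant. Consider a schedule $k$ with finitely many checkpoints $(A_l,I_l)$. Its risk is minus the logarithm of the probability of passing all of them uncaptured.

Extend $k$ by zero and the chain by stationarity to $[-1,T+1]$, and set

$$k^N_i(t)=k_i(t)+N\sum_l\mathbf 1_{\{i\notin A_l\}}\big(1-\sqrt N\operatorname{dist}(t,I_l)\big)^+ .\tag{4}$$

Almost surely, $\mu$ does not jump at an endpoint of any $I_l$. A passed checkpoint then contributes nothing to the exposure for large $N$, while the contribution of a failed one tends to infinity. By bounded convergence, $R(c,\sigma k^N)$ tends to the risk of $\sigma k$ with these checkpoints, for all $c,\sigma>0$. So the inequalities for schedules in the proofs of Theorems 1–3 remain valid with checkpoints.

**Proposition 3.** *Suppose Assumption 1 holds, and let $R^L(c)$ be the optimal risk with at most $L$ free on-demand observations. There is a function $r$ such that*

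$$r-L\log M\le R^L\le r$$

*and $r$ satisfies the conclusions for $R$ in Theorems 1, 2 and 3, under their respective hypotheses.*

*Proof.* Randomization does not help, and a deterministic policy has at most $M^L$ complete sequences of observed modes. Each sequence determines a path and a list of observation times. The probability of seeing that sequence and escaping is that of a schedule with one checkpoint per observation. Sequences of probability zero have probability zero at every speed and may be discarded.

The policy's escape probability is the sum of these probabilities. It lies between the largest term and $M^L$ times that term. Hence the infimum $r$ of the corresponding risks, over all policies and sequences, satisfies the displayed bounds.

Theorems 1 and 3 pass to this infimum. So does Theorem 2, because without a deadline an entire policy can be slowed down. ∎

**Remark 3.** For a nonstationary initial belief $\mathbf b$, take $u_i$ proportional to $b_i/q_i$, passing to a limit if some $b_i=0$. Theorems 1–3 then apply to the risk plus the constant $\frac12\log\sum_ib_i^2/q_i$.

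## 4 Extremal Examples

### 4.1 A Choice of Corridors

Let $k^1,\dots,k^J$ be continuous schedules on $[0,T]$ that vanish at both ends. We build a planar problem whose risk curve is $\min_jR(c,k^j)$.

The evader starts at the origin, has speed limit $1$, and must reach $\{|\mathbf x|\ge T\}$ by time $T$. Only radial paths at full speed are admissible. In polar coordinates, set

$$K_i(\varrho,\vartheta)=\sum_j\chi_j(\vartheta)\,k^j_i(\varrho),$$

extended by zero outside the disc. Choose continuous $\chi_j\ge0$ so that $\max_j\chi_j\equiv1$, and so that each $\chi_j$ is the only nonzero one at some angle. Every ray then has a schedule that dominates some $k^j$, and each $k^j$ occurs on some ray. This proves the claim.

By (4), the minimum of the risks of finitely many lists of checkpoints is a pointwise limit of risk curves.

### 4.2 Crossing Two Barriers

**Theorem 4.** *A function $r:(0,\infty)\to[0,\infty)$ belongs to $\mathcal C$ if and only if it can be approximated arbitrarily well, on every finite set of speeds, by positive multiples of risk curves of planar problems with a deadline and reversible switching.*

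*Proof.* Concavity is a closed condition on triples of values. So Theorem 1 shows that every such limit lies in $\mathcal C$.

Conversely, let $r\in\mathcal C$ and fix speeds $c_1,\dots,c_J$. Take a supporting line $A_jz+B_j$ of the concave function $\sqrt z\,r(\sqrt z)$ at $z=c_j^2$. This line is nonnegative on $(0,\infty)$, so $A_j,B_j\ge0$. At the chosen speeds,

$$r(c)=\min_j\,(A_jc+B_j/c).$$

We realize each nonzero term as the limit of $\varepsilon$ times a risk.

*The term $Ac$.* Take two modes with both rates equal to $A/\varepsilon$, and require mode 1 throughout $[0,1]$. The risk is $\log2+cA/\varepsilon$.

*The term $B/c$.* Take a symmetric nearest-neighbor walk on a fine grid in the circle $\mathbb R/4\mathbb Z$, with variance $\varepsilon/(2B)$ per unit time. Require it to be in the arc $[0,1]$ at time $0$ and in the arc $[2,3]$ at time $1$. As the grid is refined, the walk at speed $c$ converges to a uniformly started Brownian motion with variance $c\varepsilon/(2B)$ per unit time. The arcs are at distance $1$. By the Gaussian formula for the heat kernel, the limiting risk is $(B/c+o(1))/\varepsilon$ as $\varepsilon\to0$.

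Run all these chains independently. Their product is irreducible and reversible, and risks of checkpoints on different factors add. Let corridor $j$ carry the checkpoints for $A_j$ and $B_j$. Section 4.1 completes the proof. ∎

Taking $r(c)=c$ and $r(c)=1/c$ shows that both bounds in Theorem 1 are sharp.

**Proposition 4.** *For every $c>1$, both bounds in Theorem 2 are sharp.*

*Proof.* For the upper bound, take two modes with both rates $\lambda$, set $K_1\equiv0$ and $K_2\equiv N$, and put the target at travel time $1$. The fastest path is optimal, and $R(c)\to\log2+c\lambda$ as $N\to\infty$. Now let $\lambda\to\infty$.

For the lower bound, use the walk on the circle with $B=1$. The evader has speed limit $1$, starts at $x_1=0$, and must reach $x_1\ge3\delta$. Set

$$K_i(\mathbf x)=\varepsilon^{-1}+\varepsilon^{-2}\big[\chi_1(x_1)\mathbf 1_{\{i\notin[0,1]\}}+\chi_2(x_1)\mathbf 1_{\{i\notin[2,3]\}}\big].$$

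Here $\chi_1,\chi_2$ are continuous with values in $[0,1]$. They equal $1$ on $[0,\delta]$ and $[2\delta,3\delta]$ respectively, and they vanish for $x_1\ge3\delta/2$ and $x_1\le3\delta/2$ respectively.

We first refine the grid and then let $\varepsilon\to0$. By Donsker's and Schilder's theorems, the trajectories $z$ of the mode then obey large deviation bounds with exponent $(c\varepsilon)^{-1}\int|z'|^2dt$ and a free starting point.

Consider the path that runs to $x_1=3\delta/2$, waits for time $\tau$, and runs to the target. Both barriers are harmless if the mode stays in $[0,1]$ on the first leg and in $[2,3]$ on the last. Therefore

$$\limsup\varepsilon R(c)\le3\delta+\min_\tau\Big(\tau+\frac1{c\tau}\Big)=3\delta+\frac2{\sqrt c}.$$

On the other hand, every path spends time at least $\delta$ in each of the sets $\{\chi_1=1\}$ and $\{\chi_2=1\}$. At speed $1$, a path of duration $\tau$ thus escapes with probability at most

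$$e^{-\tau/\varepsilon}\big(e^{-\delta/\varepsilon^2}+p(\tau)\big),$$

where $p(\tau)$ is the probability that the mode visits both arcs by time $\tau$. The function $p$ is nondecreasing, and $\limsup\varepsilon\log p(\tau)\le-1/\tau$.

Partition $[0,2]$ into finitely many short intervals $[\tau',\tau'']$. For durations in one of them, $\varepsilon$ times the risk is at least $\tau'+1/\tau''-o(1)$. For durations above $2$, it is at least $2$. Hence $\liminf\varepsilon R(1)\ge2$, and we finish by letting $\delta\to0$. ∎

### 4.3 Rotating Surveillance

In *rotating surveillance*, the modes form $\mathbb Z/M\mathbb Z$ and the only transitions are $i\to i+1$, all at one rate.

**Theorem 5.** *Fix $c>1$, and take suprema over all $M$-mode problems that satisfy Assumption 1 and have positive risk, with deadlines allowed. As $M\to\infty$,*

$$\sup\frac{R(c)}{R(1)}=\Big(\frac{2h(c)}{\pi^2}+o(1)\Big)M^2,$$

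$$\Big(\frac{2h(1/c)}{\pi^2}-o(1)\Big)M^2\le\sup\frac{R(1)}{R(c)}\le\Big(\frac{4(c-1)^2}{\pi^2c}+o(1)\Big)M^2 .$$

*Planar problems with a deadline and rotating surveillance attain both lower bounds.*

*Proof.* The upper bounds are Theorem 3.

For the lower bounds, use unit rates and $T=\tau M^2$, where $\tau$ is a positive integer. Forbid the mode $l\bmod M$ during $[l,l+1]$, for $0\le l<T$. At speed $b$, write $\mu(t)=\mu(0)+P(t)\bmod M$, where $P$ is a Poisson process of rate $b$ and $\mu(0)$ is uniform on $\{0,\dots,M-1\}$. The process

$$Y(t)=\mu(0)+P(t)-\lfloor t\rfloor$$

almost surely moves by steps of $\pm1$. So the checkpoints are passed exactly when $0<Y(t)<M$ on $[0,T)$.

Suppose $b=1$. As $M\to\infty$, this probability tends to the probability that a standard Brownian motion, started uniformly in $(0,1)$, stays there until time $\tau$. That probability is

$$\sum_{j\text{ odd}}\frac8{\pi^2j^2}e^{-j^2\pi^2\tau/2}\ge\frac8{\pi^2}e^{-\pi^2\tau/2}.$$

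The risk is therefore at most $\pi^2\tau/2+1$ for large $M$.

Now suppose $b\ne1$. Passing the checkpoints forces $|P(T)-T|\le M$. On this event, the likelihood ratio with respect to speed $1$ satisfies

$$b^{P(T)}e^{-(b-1)T}\le e^{-h(b)T+M|\log b|}.$$

So the risk at speed $b$ is at least $h(b)\tau M^2-M|\log b|$.

Divide the two estimates, let $M\to\infty$ and then $\tau\to\infty$, and use Section 4.1. The choice $b=c$ gives the first lower bound. The choice $b=1/c$, with the base rate rescaled to $1/c$, gives the second. ∎

**Remark 4.** The same example shows that the constant in Proposition 2 is asymptotically sharp. When one mode has capture rate $N$ and the others have rate zero, $(1-\Theta)^{M-1}(1+N-\Theta)=1$. Hence $\Theta\to1$ as $N\to\infty$. Since $\Theta$ is monotone in $k$, the schedules (4) have $\int\Theta\,dt\ge(1-o(1))\tau M^2$. Their limiting risk is at most $\pi^2\tau/2+1$.

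**Remark 5.** If $M$ is unbounded, rotating surveillance approximates *any* values $r_j\ge0$ at distinct speeds $c_1,\dots,c_J$. Use the base rate $M$, and choose $T$ with $|c_i-c_j|T>1$ for all $i\ne j$. Let corridor $j$ forbid the mode $\lfloor c_jMt\rfloor\bmod M$ at time $t$. By the law of large numbers, its risk tends to $0$ at speed $c_j$ and to infinity at the other speeds. Adding a mode-independent exposure $r_j$ to that corridor gives the claim.

## 5 Conclusion

We have described how capture risk depends on switching speed for an evader who starts from the stationary belief and makes no observations. Under reversible switching, one concavity condition determines all limiting shapes of the risk curve in problems with a deadline. Under general switching, sensitivity to speed is controlled by the lengths of the cycles in the stationary flux. Detailed balance thus gives a surveillance designer a guarantee against mistuned rates that is independent of the number of modes. A long rotation has no such guarantee.

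Several questions remain. Theorem 4 describes curves only up to a constant factor, and further restrictions may hold when the risk is small. Theorem 5 determines the order in $M$ of the largest benefit a speed-up can give the evader, but not its leading constant. We expect the lower bound there to be correct. Finally, Proposition 3 is informative mainly when the risk exceeds $L\log M$, and we have not determined the best possible correction for observations.

## Appendix: Inequalities on a Cycle

We prove Lemma 2. Put $\vartheta=\pi/\ell$, and note that $D=\sum_ig_i^2-\sum_ia_i$.

The shift on complex sequences with $\gamma_{\ell+1}=-\gamma_1$ is unitary, and its $\ell$-th power is $-I$. Its eigenvalues therefore have real part at most $\cos\vartheta$, so

$$\operatorname{Re}\sum_{i=1}^\ell\bar\gamma_i\gamma_{i+1}\le\cos\vartheta\sum_{i=1}^\ell|\gamma_i|^2 .\tag{5}$$

**Part (a).** Let $z_i=m/a_i$. Then

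$$\sum_iz_i=\ell,\qquad\sum_ia_iz_i=\sum_ia_iz_i^2=\ell m .$$

Apply (5) to $\gamma_i=g_i\exp\big(\mathrm i\vartheta(z_1+\dots+z_{i-1})\big)$. This gives

$$\sum_ia_i\cos(\vartheta z_i)\le\cos\vartheta\sum_ig_i^2 .$$

Let $Q(z)=1-\alpha z-\beta z^2$ agree with $\cos(\vartheta z)$ in value and slope at $z=1$, so that $\alpha+\beta=1-\cos\vartheta$. For $z\in[0,\ell]$, the remainder formula for Hermite interpolation gives some $\zeta\in[0,\ell]$ with

$$\cos(\vartheta z)-Q(z)=\tfrac16\vartheta^3\sin(\vartheta\zeta)\,z(z-1)^2\ge0 .$$

Consequently,

$$\sum_ia_i-(1-\cos\vartheta)\,\ell m\le\cos\vartheta\sum_ig_i^2,$$

which is (a).

An equivalent form is $(1-\cos\vartheta)(\sum_ia_i-\ell m)\le D\cos\vartheta$. Since $1-\cos\vartheta\ge\frac12\vartheta^2\cos\vartheta$, we also obtain

$$\sum_ia_i(1-z_i)^2=\sum_ia_i-\ell m\le\frac{2n^2}{\pi^2}D .\tag{6}$$

For part (b), write $\varphi(x)=\kappa(e^{x/\kappa}-1)-b(e^x-1)$.

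**Part (b), Case 1: $b=c$ and $\kappa=\kappa_+$.** For $z\ge0$, let

$$\Phi(z)=\max_x\,[\varphi(x)+(c-1)zx].$$

The derivative of the bracket is $(c-1)(z-\psi(x))$, where $\psi(x)=(ce^x-e^{x/\kappa})/(c-1)$. The function $\psi$ is negative to the left of $x_0=-\kappa\log c/(\kappa-1)$. On $[x_0,\infty)$, it is convex and increases from $0$ to $\infty$, with $\psi(0)=1$.

Hence $\Phi'=(c-1)\psi^{-1}$ is concave, and $\Phi(1)=\Phi'(1)=0$. By Taylor's formula,

$$\frac{\Phi(z)}{(1-z)^2}=\int_0^1(1-s)\,\Phi''\big(1+s(z-1)\big)\,ds$$

is nonincreasing in $z$. Thus $\Phi(z)\le\Phi(0)(1-z)^2$. Moreover,

$$0\le\Phi(0)=(\kappa-1)c^{-1/(\kappa-1)}-\kappa+c\le h(c)+\frac{\log^2c}{2(\kappa-1)}\le h(c)+\frac{\pi\log c}{2n}.$$

Here we used $e^{-s}\le1-s+s^2/2$ for $s\ge0$, and $\kappa-1\ge(n/\pi)\log c$.

Finally, $\sum_ia_iz_ix_i=m\sum_ix_i=0$. So (6) gives

$$\sum_ia_i\varphi(x_i)\le\sum_ia_i\Phi(z_i)\le\Phi(0)\,\frac{2n^2}{\pi^2}D\le(\kappa-c)D .$$

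**Part (b), Case 2: $b=1/c$ and $\kappa=\kappa_-$.** Now $b<1$ and $b\kappa>n$. For $x\ge0$, comparison of power series gives

$$\varphi(x)\le(1-b)x-\tfrac12(b-1/\kappa)x^2 .$$

For $x\le0$, we have $\kappa(e^{x/\kappa}-1)\le e^x-1\le b(e^x-1)$, so $\varphi(x)\le0$. In that range we also have $\varphi(x)\le(1-b)x+x^2/(2\kappa)$.

Let $m_0=\min_ig_i^2$, which is at most every $a_i$. Let $s$ be the sum of the positive $x_i$. The other $x_i$ sum to $-s$, so

$$\sum_{x_i\le0}a_i\varphi(x_i)\le m_0\sum_{x_i\le0}\varphi(x_i)\le m_0\Big[-(1-b)s+\frac{s^2}{2\kappa}\Big].$$

Since $s^2\le(n-1)\sum_{x_i>0}x_i^2$, it follows that

$$\sum_ia_i\varphi(x_i)\le\sum_{x_i>0}\Big[(1-b)(a_i-m_0)x_i-\frac{b-n/\kappa}2\,a_ix_i^2\Big]\le\frac{(1-b)^2}{2(b-n/\kappa)}\sum_i\frac{(a_i-m_0)^2}{a_i}.$$

Put $d_i=g_i-\sqrt{m_0}\ge0$. Then

$$\frac{(a_i-m_0)^2}{a_i}\le4\big(\sqrt{a_i}-\sqrt{m_0}\big)^2\le(d_i+d_{i+1})^2 .$$

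Relabel the cycle so that $d_1=0$. Inequality (5) then gives $\sum_id_id_{i+1}\le\cos\vartheta\sum_id_i^2$. Together with $D=\sum_id_i^2-\sum_id_id_{i+1}$, this yields

$$\sum_i(d_i+d_{i+1})^2\le2\,\frac{1+\cos\vartheta}{1-\cos\vartheta}\,D=2\cot^2(\vartheta/2)\,D\le\frac{8n^2}{\pi^2}D .$$

It remains to check that $4n^2(1-b)^2/\pi^2\le(\kappa-b)(b-n/\kappa)$. The right side is at least $b\kappa-n-1$, which equals the left side by the definition of $\kappa_-$. ∎
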